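# Quadratic convergence at bounded cost per step for nonlinear systems of equalities and inequalities under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** A system of nonlinear equations and $m$ inequalities can be treated by minimizing the squared violation of the inequalities subject to the equations. Gu and Wang obtained superlinear convergence of a non-monotone filter trust region method for this problem under a second order sufficient condition. We give a modified method that converges Q-quadratically if its iterates are bounded and accumulate at a local minimizer satisfying a local error bound. We assume Lipschitz second derivatives and a regularity condition on the equations that allows redundancy. The minimizer may be nonisolated, the system may be inconsistent, and the smooth pieces of the objective need not satisfy error bounds. The fast step takes at most $m+2$ singular value decompositions and a number of matrix-vector products that is polynomial in $m$ and a condition number, and independent of the accuracy. If the error bound is weakened to quadratic growth, computing a step with a comparable uniform guarantee is NP-hard.

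**Keywords** Nonlinear systems; Trust region; Filter method; Non-monotone technique; Error bound; Quadratic convergence

**AMS 2010 subject classifications** 65K05, 90C30, 90C60

## 1. Introduction

We are concerned with finding $x\in\mathbb R^n$ such that

$$c_i(x)=0,\quad i\in\mathcal E,\qquad c_i(x)\le 0,\quad i\in\mathcal I, \tag{1}$$

where $\mathcal E$ and $\mathcal I$ are disjoint finite sets and $m=|\mathcal I|\ge1$. Complementarity problems and the feasibility phases of optimization methods have this form. If (1) has no solution, one looks for a point that satisfies the equations and violates the inequalities as little as possible. Both tasks are covered by

$$\min\ \Phi(x)=\tfrac12\|C_{\mathcal I}(x)_+\|^2\quad\text{subject to}\quad C_{\mathcal E}(x)=0, \tag{2}$$

where $C_{\mathcal E}$ and $C_{\mathcal I}$ collect the two groups of functions.

Trust region methods for (1) were developed by Dennis, El-Alem and Williamson [3] and by Macconi, Morini and Porcelli [16]. Gu and Wang [8] solved (2) by combining the filter of Fletcher and Leyffer [6] with the averaging technique of Zhang and Hager [23]. Their theorems give a stationary accumulation point, and a superlinear rate when the iterates converge to a point satisfying the second order sufficient condition. The local proof also uses full rank of the equations. The second order condition is restrictive for (2). If an inequality is active, $\Phi$ is in general not twice differentiable. If all inequalities hold strictly, $\Phi$ vanishes on a neighborhood.

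Error bounds have replaced second order conditions in several settings. For consistent systems they give quadratic convergence [11, 16]. They also do so for smooth minimization [22], where the error bound is equivalent to quadratic growth [19]. For nonsmooth problems with nonisolated solutions, the closest results known to us are these.

- Fischer, Herrich, Izmailov and Solodov [5] treat general complementarity systems with convex subproblems. They assume an error bound for every active smooth piece.
- Hu, Tian, Pan and Wen [10] solve linear systems. Besides an error bound, they assume smoothness on an active manifold.
- Charisopoulos and Davis [2] solve at most $n$ linear systems per step. They assume an error bound and a uniform semismoothness property, called $(b)$-regularity. Their guaranteed region of fast convergence is exponentially small in $n$.
- Proximal Newton methods [13, 14] solve a nonsmooth subproblem to a tolerance that tends to zero. For nonconvex problems, Liu, Pan and Qian [14] obtain order $4/3$ under a Łojasiewicz inequality with exponent $1/2$, and order two under an error bound relative to a set of second order stationary points.

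In this paper we show that at a local minimizer of (2) the plain error bound gives quadratic convergence with a bounded amount of linear algebra per step. We assume Lipschitz second derivatives and the regularity condition (G3) on the equations. Let $K$ bound the local constants in these hypotheses. Theorem 2 gives a quadratically contracting step that costs $m+2$ singular value decompositions and $K^{O(1)}m\log^2(m+2)$ matrix-vector products. It works on a ball of radius $K^{-O(1)}$, with no further dependence on the dimensions. Theorem 3 builds this step into a globally convergent method that does not know $K$.

The error bound follows from the second order condition of [8]. It can hold when the piecewise error bound and $(b)$-regularity both fail. Theorem 4 shows that a uniform result of this kind is impossible under quadratic growth alone, unless P = NP.

Our algorithm differs from that of [8], and its fast step uses exact second derivatives. The globalization is assembled from known devices. What is new is the fast step and the bound on its cost.

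Section 2 states the basic algorithm, and Section 3 proves its global convergence. Section 4 contains the fast step and the main theorems. Section 5 examines the error bound through examples.

**Notation.** We write $\|\cdot\|$ for Euclidean norms and the induced operator norms, $v_+$ for the componentwise positive part, and $N^\dagger$ for the pseudoinverse. The Jacobians of $C_{\mathcal E}$ and $C_{\mathcal I}$ are $A(x)$ and $J(x)$. We put

$$g=\nabla\Phi=J^T(C_{\mathcal I})_+,\qquad \theta=\|C_{\mathcal E}\|,\qquad \ell(x,\lambda)=\Phi(x)+\lambda^TC_{\mathcal E}(x),\qquad \mathcal M=\{x:\theta(x)=0\}.$$

A subscript $k$ on a function denotes its value at $x_k$. Logarithms are to base 2.

## 2. A non-monotone filter trust region algorithm

Since $A(x)$ may change rank, we measure stationarity by

$$\pi(x)=\min_\lambda\big(\|g(x)+A(x)^T\lambda\|^2+\theta(x)^2\|\lambda\|^2\big)^{1/2},\qquad \chi(x)=\theta(x)+\pi(x). \tag{3}$$

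The zeros of $\chi$ are the KKT points of (2). For $y\in\mathcal M$, $\chi(y)$ is the norm of the projection of $g(y)$ onto $\ker A(y)$.

As in [8, 17], a trial step is the sum of a normal and a tangential step. For a symmetric matrix $H_k$, let $pred=-g_k^Ts-\frac12s^TH_ks$. Given a radius $\Delta$ with $\theta_k\le\Delta\le\Delta^{\max}$, we require

$$\|s\|\le2\Delta,\qquad \|C_{\mathcal E}(x_k)+A_ks\|\le(1-\kappa_1+\Delta)\theta_k, \tag{4a}$$

$$pred\ge\kappa_2\pi_k\min\{\pi_k,\Delta\}-\kappa_3\theta_k, \tag{4b}$$

with fixed constants $\kappa_1\in(0,1]$ and $\kappa_2,\kappa_3>0$.

Such steps exist under Assumptions G below. The step $s^n=-A_k^TC_{\mathcal E}(x_k)/(1+\|A_k\|^2)$ has norm at most $\theta_k$, and it reduces the linearized residual by a fixed factor. Let $\lambda$ attain the minimum in (3), so that $A_k(g_k+A_k^T\lambda)=-\theta_k^2\lambda$. Put $d=-(g_k+A_k^T\lambda)/\pi_k$, or $d=0$ if $\pi_k=0$. Then

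$$\|d\|\le1,\qquad g_k^Td=-\pi_k,\qquad \|A_kd\|\le\theta_k .$$

Hence $s=s^n+\min\{\Delta,\pi_k/(1+\|H_k\|)\}\,d$ satisfies (4) for suitable constants.

We keep two averaged reference values, $D_k$ for $\Phi$ and $E_k$ for $\theta$, following [8, 23]. The filter has a single entry, which prohibits $\theta>E_k$. It is therefore a funnel in the sense of Gould and Toint [7], and we update it as in [12].

**Algorithm 1**

Given: $x_0$; $D_0=\Phi(x_0)$; $E_0>\theta(x_0)$; $\kappa_\theta>0$; $\eta,\tau\in(0,1)$; weights $\tau_k\in[\tau,1)$; $0<\Delta^{\min}\le\Delta^{\max}$; $k=0$.

1. If $\chi_k=0$, stop. Otherwise choose $\Delta\in[\Delta^{\min},\Delta^{\max}]$.
2. *Trial step.* If $\Delta<\theta_k$, go to Step 4. Otherwise compute $s$ satisfying (4).
3. *Acceptance test.* If
$$pred\ge\kappa_\theta\theta_k,\qquad D_k-\Phi(x_k+s)\ge\eta\,pred,\qquad \theta(x_k+s)\le E_k, \tag{5}$$
set $x_{k+1}=x_k+s$, $\Delta_k=\Delta$, $pred_k=pred$, $E_{k+1}=E_k$, and go to Step 5. Otherwise halve $\Delta$ and return to Step 2.
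4. *Feasibility step.* Set $x_{k+1}=x_k-\alpha A_k^TC_{\mathcal E}(x_k)$, with the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which $\theta_{k+1}^2\le\theta_k^2-\alpha\|A_k^TC_{\mathcal E}(x_k)\|^2$. Set $E_{k+1}=(1-\tau_k)E_k+\tau_k\theta_{k+1}$.
5. *Averaging.* Set $D_{k+1}=\max\{\Phi_{k+1},(1-\tau_k)D_k+\tau_k\Phi_{k+1}\}$, increase $k$, and return to Step 1.

By induction, $\Phi_k\le D_k$, $\theta_k\le E_k$ and $0<E_{k+1}\le E_k$.

## 3. Global convergence

Let $\mathcal A$ be the set of iterations that execute Step 4.

**Assumptions G**

(G1) The functions $c_i$ have locally Lipschitz second derivatives.

(G2) The iterates lie in a compact set $\Omega$, and the matrices $H_k$ are bounded.

(G3) There is $\sigma>0$ such that $\|A(x)^TC_{\mathcal E}(x)\|\ge\sigma\theta(x)$ on a neighborhood of $\Omega$.

The requirements on the normal step in [8, (7)–(8)] force the inequality in (G3) at the iterates. It does not require $A$ to have full rank, and it is void if $\mathcal E=\emptyset$.

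Under Assumptions G, every $\bar x\in\mathcal M\cap\Omega$ has the following property for some $K\ge2$.

**(R)** On the ball $\|x-\bar x\|\le1/K$, the maps $C_{\mathcal E},C_{\mathcal I}$ and their first two derivatives have norm at most $K$, the second derivatives are $K$-Lipschitz, and $\theta\le K\|A^TC_{\mathcal E}\|$.

When (R) is in force, $\Gamma$ denotes a quantity $K^a$, and "near $\bar x$" means within a distance $K^{-a}$. Here $a$ is an absolute constant that may change between occurrences. In particular, it does not depend on $n$, $m$ or $|\mathcal E|$. We use the implicit function theorem in the quantitative form given by the contraction principle. Its bounds and inverse radii are polynomial in the norm of the derivative, the Lipschitz constant of the derivative, and the norm of the relevant inverse.

**Lemma 1.** *Suppose (R) holds at $\bar x\in\mathcal M$. Let $r=\operatorname{rank}A(\bar x)$, let $U$ be an orthonormal basis of the range of $A(\bar x)$, and put $h=U^TC_{\mathcal E}$. Then the following hold for $x$ and $y\in\mathcal M$ near $\bar x$.*

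*(a) Near $\bar x$, $\mathcal M$ is the manifold $\{h=0\}$. Its tangent space at $y$ is $\ker A(y)$, and $\operatorname{dist}(x,\mathcal M)\le\Gamma\theta(x)$.*

*(b) The $r$ largest singular values of $h'(x)$ and of $A(x)$ are at least $1/(2K)$. The other singular values of $A(x)$ are at most $\Gamma\theta(x)$.*

*(c) $\chi(x)\le\chi(y)+\Gamma\|x-y\|$ and $\chi(\bar x)\le\Gamma(\chi(x)+\|x-\bar x\|)$.*

*Proof.* Let $v$ be a unit right singular vector of $A(\bar x)$ with singular value $\varsigma>0$. Apply the last inequality in (R) at $\bar x+tv$ and let $t\to0$. This gives $\varsigma\le K\varsigma^2$, so $\varsigma\ge1/K$. The first part of (b) follows by perturbation.

If $h(x)=0$, then $A(\bar x)^TC_{\mathcal E}(x)=0$. Hence $\theta(x)\le K^2\|x-\bar x\|\theta(x)$, which forces $\theta(x)=0$ near $\bar x$. Thus $\mathcal M=\{h=0\}$ locally, and the implicit function theorem gives $\operatorname{dist}(x,\mathcal M)\le\Gamma\|h(x)\|\le\Gamma\theta(x)$.

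Since $C_{\mathcal E}$ vanishes on this manifold, $\ker h'(y)\subset\ker A(y)$. The reverse inclusion is clear. So $A(y)$ has rank $r$, and comparing $x$ with a nearest point of $\mathcal M$ completes (b).

By (b), the least-norm minimizer in (3) at $y$ has norm at most $\Gamma$. Using it at $x$ gives the first inequality in (c). Now let $y\in\mathcal M$ be nearest to $x$, and let $\lambda$ be a minimizer in (3) at $x$. By (a),

$$\chi(y)\le\|g(y)+A(y)^T\lambda\|\le\|g(x)+A(x)^T\lambda\|+\Gamma\theta(x)(1+\|\lambda\|)\le\Gamma\chi(x).$$

Combine this with $\chi(\bar x)\le\chi(y)+\Gamma\|\bar x-y\|$ and $\|\bar x-y\|\le2\|x-\bar x\|$. ∎

**Lemma 2.** *Suppose Assumptions G hold. For every $\epsilon>0$ there is $\delta>0$ such that*

$$\pi_k\ge\epsilon,\quad\theta_k\le\tfrac12\delta^2\sqrt{E_k}\quad\Longrightarrow\quad k\notin\mathcal A,\quad\Delta_k\ge\tfrac12\delta\sqrt{E_k}.$$

*Moreover, Algorithm 1 is well defined.*

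*Proof.* Take $\delta\le1$ with $\delta\sqrt{E_0}\le\min\{\Delta^{\min},\epsilon,\kappa_1/2\}$. Unless a step is accepted earlier, halving produces a radius $\Delta\in(\frac12\delta\sqrt{E_k},\delta\sqrt{E_k}]$. For this radius $\theta_k\le\delta\Delta$, so Step 4 has not been reached. If $\delta$ is small, (4) and Taylor's theorem give

$$pred\ge(\kappa_2\epsilon-\kappa_3\delta)\Delta\ge\tfrac12\kappa_2\epsilon\Delta\ge\kappa_\theta\theta_k,$$

$$D_k-\Phi(x_k+s)\ge pred-O(\Delta^2)\ge\eta\,pred,$$

$$\theta(x_k+s)\le(1-\kappa_1/2)E_k+O(\delta^2E_k)\le E_k,$$

uniformly in $k$. So (5) holds.

This also shows that the inner loop ends when $\theta_k=0$, since then $\pi_k>0$. When $\theta_k>0$, it ends because of the test in Step 2. The backtracking in Step 4 ends because $\theta^2$ has a locally Lipschitz gradient. ∎

**Theorem 1.** *Suppose Assumptions G hold and Algorithm 1 does not stop. Then $\chi(x_k)\to0$, and every accumulation point is a KKT point of (2).*

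*Proof.* The step sizes in Step 4 are bounded away from zero. By (G3), there is $\beta\in(0,1)$ with $\theta_{k+1}\le(1-\beta)\theta_k$ for $k\in\mathcal A$. For these $k$ we get $E_{k+1}\le(1-\tau\beta)E_k$, and therefore $\sum_{k\in\mathcal A}\theta_k<\infty$. Also

$$D_{k+1}\le D_k+O(\theta_k)\quad(k\in\mathcal A),\qquad D_{k+1}\le D_k-\tau\eta\,pred_k\quad(k\notin\mathcal A).$$

Since $D_k\ge0$, it follows that $\sum_{k\notin\mathcal A}pred_k<\infty$. Together with (5) this gives $\theta_k\to0$, and hence $\theta_k/\sqrt{E_k}\le\sqrt{\theta_k}\to0$.

Suppose an accumulation point $\bar x$ is not a KKT point. It lies in $\mathcal M$, so by Lemma 1(c) there are $\epsilon>0$ and a ball $V$ around $\bar x$ on which $\chi\ge2\epsilon$. For large $k$ with $x_k\in V$ we have $\pi_k\ge\epsilon$, and Lemma 2 applies. By (4b) and (5), $\Delta_k=O(pred_k)$ for these $k$.

The steps taken from points of $V$ therefore have finite total length. As $\bar x$ is an accumulation point, the iterates eventually stay in $V$. Then $E_k$ is eventually constant, and Lemma 2 bounds $\Delta_k$ away from zero. This contradicts $pred_k\to0$.

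All accumulation points are thus KKT points. Compactness and the first inequality in Lemma 1(c) give $\chi(x_k)\to0$. ∎

## 4. Local convergence

We replace the second order correction of [8] by a step based on a piecewise quadratic model. Fix $x$ with $\chi(x)>0$, and omit the argument $x$. Let $\hat A$ be obtained from $A$ by setting the singular values below $\sqrt\chi$ to zero. Let $Z$ be an orthonormal basis of $\ker\hat A$, and put

$$s^n=-\hat A^\dagger C_{\mathcal E},\qquad\hat\lambda=-(\hat A^\dagger)^Tg,\qquad B=\sum_{i\in\mathcal I}(c_i)_+\nabla^2c_i+\sum_{i\in\mathcal E}\hat\lambda_i\nabla^2c_i,$$

$$s(u)=s^n+Zu,\qquad v(u)=C_{\mathcal I}+Js(u),\qquad G(u)=Z^T\big(J^Tv(u)_++Bs(u)\big). \tag{6}$$

Then $G$ is the gradient of $\frac12\|v(u)_+\|^2+\frac12s(u)^TBs(u)$. This function may be nonconvex and have up to $2^m$ pieces. We need a point with $\|u\|=O(\chi)$ and $\|G(u)\|=O(\chi^2)$.

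For an integer $\omega\ge2$, let $T(u)$ be the result of $\omega^2$ repetitions of $u\leftarrow u-G(u)/\omega$. We call this a *sweep*. The inequalities whose sign is undecided at $u$ form the set

$$\mathcal W(u)=\{i\in\mathcal I:\ |v_i(u)|\le\omega\|G(u)\|\}.$$

**Procedure S$(x,\omega)$**

Set $u_0=0$. For $j=0,1,\dots,m$ perform the following round.

1. Set $u_j'=T(u_j)$.
2. If $\mathcal W(u_j')\ne\mathcal W(u_j)$, set $u_j''=u_j'$. Otherwise let $\mathcal W=\mathcal W(u_j)$ and $\mathcal P=\{i\in\mathcal I\setminus\mathcal W:v_i(u_j)>0\}$, and form the affine map
$$R(u)=\begin{pmatrix}Z^T\big(J_{\mathcal P}^Tv_{\mathcal P}(u)+Bs(u)\big)\\ v_{\mathcal W}(u)\end{pmatrix}.$$
Let $N$ be its Jacobian, and obtain $\hat N$ from $N$ by setting the singular values below $1/\omega$ to zero. Set $u_j''=u_j'-\hat N^\dagger R(u_j')$.
3. Set $u_{j+1}=T(u_j'')$.

Return $s(u)$, where $u$ minimizes $\|G(u)\|^2+\|u\|^4$ over all points visited, including those inside the sweeps.

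In Step 2 we have $R(u_j'')=(I-\Pi)R(u_j')$, where $\Pi=\hat N\hat N^\dagger$ is an orthogonal projector and $\|(I-\Pi)N\|\le1/\omega$. Consequently

$$\|u_j''-u_j'\|\le\omega^2\|R(u_j')\|,\qquad\|R(u_j'')\|\le\|R(u_j')\|, \tag{7a}$$

$$\|R(u)\|\ge\|R(u_j'')\|-\|u-u_j''\|/\omega\quad\text{for all }u. \tag{7b}$$

These are the only properties of the linear step that we use.

We shall show that each round either reaches the required accuracy or decides one more sign. Progress by fixing one constraint at a time goes back to Tardos [21], and a related alternative, based on rank, is used in [2]. Estimating active sets from a residual is an idea of [4].

The complete method tries Procedure S first. If that fails, it resumes Algorithm 1 from the last point which Algorithm 1 produced. This is a watchdog strategy [1, 20].

**Algorithm 2**

Given: the data of Algorithm 1; $z_0=x_0$; $k=l=0$.

1. If $\chi(z_l)=0$, stop.
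2. *Fast step.* For $\omega=2,4,8,\dots$ with $\omega\le l+2$, compute $s$ by Procedure S$(z_l,\omega)$. As soon as
$$\chi(z_l+s)+\|s\|^2\le\min\{\tfrac12\chi(z_l),\ \omega\chi(z_l)^2\}, \tag{8}$$
set $z_{l+1}=z_l+s$ and go to Step 4.
3. *Filter step.* Perform iteration $k$ of Algorithm 1 from $(x_k,D_k,E_k)$. Set $z_{l+1}=x_{k+1}$. The next filter step will be iteration $k+1$.
4. Increase $l$ and return to Step 1.

For Algorithm 2, (G2) refers to the points $z_l$.

**Assumptions H.** There are $x_*\in\mathcal M$ and $K\ge2$ such that, with $\mathbb B=\{x:\|x-x_*\|\le1/K\}$:

(H1) Property (R) holds at $x_*$.

(H2) $x_*$ minimizes $\Phi$ on $\mathcal M\cap\mathbb B$. We denote the set of all such minimizers by $S$.

(H3) $\operatorname{dist}(y,S)\le K\chi(y)$ for all $y\in\mathcal M$ with $\|y-x_*\|\le1/(2K)$.

These assumptions persist when $K$ is increased. Condition (H3) is the type of error bound used to prove linear convergence of gradient methods [15]. By Lemma 1, the points of $S$ near $x_*$ are KKT points with multipliers of norm at most $\Gamma$, and

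$$\chi(x)\le\Gamma\operatorname{dist}(x,S)\le\Gamma\|x-x_*\|\quad\text{for }x\text{ near }x_*. \tag{9}$$

The model need not inherit the error bound. We therefore regard $G$ as an inexact gradient of the true objective on $\mathcal M$.

**Lemma 3.** *Suppose Assumptions H hold. There is $\delta=1/\Gamma$ with the following property. For $x$ near $x_*$ with $\chi=\chi(x)>0$, there is a map $p:\{\|u\|\le\delta\}\to\mathcal M$, with values near $x_*$, such that $\varphi=\Phi\circ p-\Phi(x_*)$ has a $\Gamma$-Lipschitz gradient and*

$$\|s^n\|+\|G(0)\|\le\Gamma\chi, \tag{10}$$

$$\|p(u)-x-s(u)\|+\|\nabla\varphi(u)-G(u)\|\le\Gamma(\chi+\|u\|)^2, \tag{11}$$

$$\chi(p(u))\le\|\nabla\varphi(u)\|,\qquad\Gamma^{-1}\sqrt{\varphi(u)}\le\|\nabla\varphi(u)\|\le\Gamma\sqrt{\varphi(u)}. \tag{12}$$

*Proof.* By Lemma 1(b) and (9), $\hat A$ retains exactly $r=\operatorname{rank}A(x_*)$ singular values. Let $Y$ contain the corresponding right singular vectors. We have

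$$\|\hat A^\dagger\|+\|\hat\lambda\|+\|B\|\le\Gamma,\qquad\|A-\hat A\|+\|AZ\|+\|s^n\|\le\Gamma\theta,\qquad A^T\hat\lambda=-YY^Tg.$$

If $\lambda$ is a minimizer in (3), then

$$\|\nabla_x\ell(x,\hat\lambda)\|=\|Z^Tg\|\le\|g+A^T\lambda\|+\|AZ\|\|\lambda\|\le\Gamma\chi. \tag{13}$$

Since $\|G(0)-Z^Tg\|\le\Gamma\|s^n\|$, this proves (10).

Write $\zeta=\chi+\|u\|$, and let $h$ be as in Lemma 1. Since $\|h'(x)Z\|\le\Gamma\theta$, the square matrix $h'(x)Y$ has an inverse of norm at most $4K$. For $\|u\|\le2\delta$, the implicit function theorem gives $p(u)=x+Zu+Yw(u)$ with

$$h(p(u))=0,\qquad\|w(u)\|\le\Gamma\zeta,\qquad w'=-(h'(p)Y)^{-1}h'(p)Z .$$

It follows that $\|p'(u)-Z\|\le\Gamma\zeta$, and that $p'$ and $\nabla\varphi$ are $\Gamma$-Lipschitz.

Let $y\in\mathcal M$ be nearest to $x$, so that $\|C_{\mathcal E}-A(x-y)\|\le\Gamma\theta^2$. We have

$$C_{\mathcal E}+As(u)=(I-\hat A\hat A^\dagger)C_{\mathcal E}+AZu,\qquad(I-\hat A\hat A^\dagger)A=A-\hat A .$$

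These identities and Taylor's theorem give $\theta(x+s(u))\le\Gamma\zeta^2$. The points $p(u)$ and $x+s(u)$ differ by a vector in the range of $Y$. Hence

$$\|p(u)-x-s(u)\|\le\Gamma\|h(x+s(u))\|\le\Gamma\zeta^2 .$$

Because $C_{\mathcal E}\circ p=0$, we have $\nabla\varphi(u)=p'(u)^T\nabla_x\ell(p(u),\hat\lambda)$. By (13), the second factor has norm at most $\Gamma\zeta$. Replacing $p'(u)$ by $Z$ and $p(u)$ by $x+s(u)$ therefore changes the product by at most $\Gamma\zeta^2$. The positive part is nonexpansive, so Taylor's theorem gives

$$\|\nabla_x\ell(x+s,\hat\lambda)-J^T(C_{\mathcal I}+Js)_+-A^T\hat\lambda-Bs\|\le\Gamma\|s\|^2 .$$

Since $Z^TA^T\hat\lambda=0$, we obtain (11).

The range of $p'(u)$ is $\ker A(p(u))$, and its singular values are at least 1 because $Z^Tp'(u)=I$. This proves the first inequality in (12). Let $\bar y\in S$ be nearest to $p(u)$, with a multiplier $\bar\lambda$ of norm at most $\Gamma$. By (H3),

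$$\varphi(u)=\ell(p(u),\bar\lambda)-\ell(\bar y,\bar\lambda)\le\Gamma\|p(u)-\bar y\|^2\le\Gamma\|\nabla\varphi(u)\|^2 .$$

Finally, choose $L=\Gamma$ larger than both the Lipschitz constant of $\nabla\varphi$ and $\sup\|\nabla\varphi\|/\delta$. For $\|u\|\le\delta$, (H2) gives

$$0\le\varphi(u-\nabla\varphi(u)/L)\le\varphi(u)-\|\nabla\varphi(u)\|^2/(2L).$$

This completes (12). ∎

We now fix some quantities, none of which depends on $\omega$. By (12), there is $\mu=\Gamma$ such that

$$\mu^{-1}\sqrt{\varphi(u)}\le\|G(u)\|\le\mu\sqrt{\varphi(u)} \tag{14}$$

whenever $\|u\|\le\delta$ and $\|\nabla\varphi(u)-G(u)\|\le\frac14\|G(u)\|$. Put

$$\Lambda=8\mu^2,\qquad\varrho=(4\Lambda+2)\|G(0)\|\le\Gamma\chi .$$

For $x$ near $x_*$ we have $2\varrho\le\delta$. By (11), there is $\nu=\Gamma\chi^2$ such that $\|\nabla\varphi(u)-G(u)\|\le\nu$ for $\|u\|\le\varrho$. Call $u$ *accurate* if $\|u\|\le\varrho$ and $\|G(u)\|\le4\nu$.

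The next lemma adapts the classical argument of Polyak [18] to inexact gradients.

**Lemma 4.** *In the setting of Lemma 3, let $\omega$ be at least the Lipschitz constant of $\nabla\varphi$. Suppose that $\|u\|+\Lambda\|G(u)\|\le\varrho$, and that no point of the sweep from $u$, including its endpoints, is accurate. Then*

$$\|T(u)-u\|\le\Lambda\|G(u)\|,\qquad\|G(T(u))\|\le\vartheta\|G(u)\|,\qquad\text{where }\vartheta=\Lambda\exp(-\omega/\Lambda).$$

*Proof.* Let $u^0=u,u^1,\dots$ be the points of the sweep, and put $e_t=\sqrt{\varphi(u^t)}$. Assume inductively that $\|u^t\|\le\varrho$ and $e_t\le e_0$. Since $u^t$ is not accurate, $\|G(u^t)\|>4\nu$, and (14) applies. The next step has length at most $\mu e_0\le\mu^2\|G(u)\|\le\varrho$, so it stays in the ball of radius $\delta$. As $\nabla\varphi(u^t)^TG(u^t)\ge\frac34\|G(u^t)\|^2$, we get

$$e_{t+1}^2\le e_t^2-\frac{\|G(u^t)\|^2}{4\omega}\le\Big(1-\frac1{4\omega\mu^2}\Big)e_t^2. \tag{15}$$

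The first inequality also gives

$$e_t-e_{t+1}\ge\frac{\|G(u^t)\|^2}{8\omega e_t}\ge\frac{\|u^{t+1}-u^t\|}{8\mu}.$$

Summing, $\|u^{t+1}-u\|\le8\mu e_0\le\Lambda\|G(u)\|$. This closes the induction and proves the first estimate. The second follows from (14) and $\omega^2$ applications of (15). ∎

**Theorem 2.** *There is an absolute constant $a\in\mathbb N$ with the following property. Suppose Assumptions H hold, $\|x-x_*\|\le K^{-a}$, $\chi(x)>0$ and $\omega\ge K^a\log(m+2)$. Then the step $s$ returned by Procedure S$(x,\omega)$ satisfies*

$$\chi(x+s)+\operatorname{dist}(x+s,S)+\|s\|^2\le K^a\chi(x)^2. \tag{16}$$

*The procedure evaluates the functions $c_i$ and their first two derivatives only at $x$. It uses at most $m+2$ singular value decompositions and $2(m+1)(\omega^2+1)$ evaluations of $G$. Each evaluation of $G$ takes a fixed number of matrix-vector products.*

*Proof.* The operation count is immediate. Put $\xi=1+(1+K)\sqrt m\,\omega$. If $a$ is large enough, then $\omega$ exceeds the Lipschitz constant of $\nabla\varphi$, and

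$$\omega\ge2(1+K)(2\Lambda+1),\qquad4(1+K)\omega^2\xi\vartheta\le1. \tag{17}$$

For the second inequality, use $\exp(\omega/(2\Lambda))\ge\sqrt m$ and $\exp(\omega/(2\Lambda))\ge(\omega/(2\Lambda))^4/24$.

Since $\|JZ\|\le K$, the first inequality in (17) has the following consequence.

> $(*)$ Suppose $\|\tilde u-u\|\le(2\Lambda+1)\|G(u)\|$. For $i\notin\mathcal W(u)$, the numbers $v_i(\tilde u)$ and $v_i(u)$ have the same sign, and $|v_i(\tilde u)|>\frac12\omega\|G(u)\|$. If also $\|G(\tilde u)\|\le\frac12\|G(u)\|$, then $\mathcal W(\tilde u)\subset\mathcal W(u)$.

We claim that the procedure visits an accurate point. Suppose it does not, and write $\gamma_j=\|G(u_j)\|$. We show that

$$\|u_j\|+(4\Lambda+2)\gamma_j\le\varrho \tag{18}$$

implies

$$\|u_{j+1}-u_j\|\le(2\Lambda+1)\gamma_j,\qquad\gamma_{j+1}\le\tfrac12\gamma_j,\qquad\mathcal W(u_{j+1})\subsetneq\mathcal W(u_j). \tag{19}$$

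Assume (18). Lemma 4 and $(*)$ give

$$\|u_j'-u_j\|\le\Lambda\gamma_j,\qquad\|G(u_j')\|\le\vartheta\gamma_j,\qquad\mathcal W(u_j')\subset\mathcal W(u_j).$$

*Case 1: the last inclusion is strict.* Then $u_j''=u_j'$. By (18), Lemma 4 applies to the second sweep, and $(*)$ gives $\mathcal W(u_{j+1})\subset\mathcal W(u_j')$. All three statements in (19) follow.

*Case 2: $\mathcal W(u_j')=\mathcal W(u_j)=\mathcal W$.* Let $V$ be the ball of radius $(2\Lambda+1)\gamma_j$ around $u_j$. By $(*)$, the signs of $v_i$ for $i\notin\mathcal W$ are constant on $V$. For $u\in V$, the vector $G(u)$ therefore equals the first block of $R(u)$ plus $Z^TJ_{\mathcal W}^Tv_{\mathcal W}(u)_+$. Hence, on $V$,

$$\|G(u)\|\le(1+K)\|R(u)\|, \tag{20}$$

$$\|R(u)\|\le\|G(u)\|+(1+K)\|v_{\mathcal W}(u)\|\le\xi\|G(u)\|\quad\text{if }\mathcal W(u)=\mathcal W. \tag{21}$$

In particular, $\|R(u_j')\|\le\xi\vartheta\gamma_j$. By (7a) and (17), $\|u_j''-u_j'\|\le\gamma_j$. Thus $u_j''\in V$, and

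$$\|G(u_j'')\|\le(1+K)\|R(u_j'')\|\le(1+K)\xi\vartheta\gamma_j\le\gamma_j .$$

By (18), Lemma 4 applies to the sweep from $u_j''$. This gives the first two statements in (19), and then $(*)$ gives $\mathcal W(u_{j+1})\subset\mathcal W$.

Suppose these two sets were equal. By (21), Lemma 4, (20) and (17),

$$\|R(u_{j+1})\|\le\xi\vartheta\|G(u_j'')\|\le\tfrac14\|R(u_j'')\| .$$

On the other hand, (7b), Lemma 4, (20) and (17) give

$$\|R(u_{j+1})\|\ge\|R(u_j'')\|-\frac\Lambda\omega\|G(u_j'')\|\ge\tfrac12\|R(u_j'')\| .$$

So $R(u_j'')=0$, and $u_j''$ is accurate by (20). This is contrary to our assumption, and (19) is proved.

Inequality (18) holds for $j=0$, and (19) carries it from $j$ to $j+1$. We obtain a chain of $m+1$ strict inclusions between subsets of an $m$-element set, which is impossible. The claim follows.

An accurate point satisfies $\|G(u)\|^2+\|u\|^4\le\Gamma\chi^4$, and hence so does the returned point $u$. For this point, (10) and (11) give

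$$\|s\|\le\Gamma\chi,\qquad\|p(u)-x-s\|+\|\nabla\varphi(u)\|\le\Gamma\chi^2 .$$

By (12) and (H3), $\chi(p(u))+\operatorname{dist}(p(u),S)\le\Gamma\chi^2$. Lemma 1(c) now yields (16). ∎

Conversely, if every feasible $x$ near $x_*$ admits a step satisfying (16), then the triangle inequality gives (H3) for a larger $K$. The error bound is thus necessary for such an estimate.

**Theorem 3.** *Suppose Assumptions G hold and Algorithm 2 does not stop.*

*(i) $\chi(z_l)\to0$, and every accumulation point is a KKT point of (2).*

*(ii) Suppose an accumulation point $x_*$ satisfies Assumptions H. Let $\omega_*$ be the least power of two that is at least $K^a\log(m+2)$, with $a$ from Theorem 2. Then, for all large $l$, a fast step with $\omega\le\omega_*$ is accepted, and the whole sequence converges to $x_*$ Q-quadratically.*

*Each of these iterations uses one evaluation of second derivatives, $O(\log\omega_*)$ evaluations of $\chi$, $O(m\log\omega_*)$ singular value decompositions and $O(m\omega_*^2)$ matrix-vector products.*

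*Proof.* (i) If there are finitely many filter steps, then $\chi(z_l)$ is eventually at least halved in every iteration. Otherwise Theorem 1 gives $\chi(x_k)\to0$, and (8) gives $\chi(z_l)\le\chi(x_k)$ for the current $k$. Accumulation points are KKT points by the second inequality in Lemma 1(c).

(ii) Choose $l\ge\omega_*$ such that

$$\omega_*\chi(z_l)\le\tfrac12,\qquad\|z_l-x_*\|+2\sqrt{\omega_*}\,\chi(z_l)\le K^{-a}. \tag{22}$$

By Theorem 2, the step computed with $\omega=\omega_*$ passes the test (8). So a step with some $\omega\le\omega_*$ is accepted, and

$$\chi(z_{l+1})\le\omega_*\chi(z_l)^2\le\tfrac12\chi(z_l),\qquad\|z_{l+1}-z_l\|\le\sqrt{\omega_*}\,\chi(z_l).$$

These inequalities imply (22) for $l+1$, and so they hold for all later indices. The steps are summable, and the limit must be the accumulation point $x_*$. By (9), for large $l$,

$$\|z_{l+1}-x_*\|\le2\sqrt{\omega_*}\,\chi(z_{l+1})\le2\omega_*^{3/2}\chi(z_l)^2\le\Gamma\omega_*^{3/2}\|z_l-x_*\|^2 .$$

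The cost follows by summing the count in Theorem 2 over $\omega=2,4,\dots,\omega_*$. ∎

Once (22) holds, $O(\log\log(1/\epsilon))$ further iterations of this fixed cost give $\chi\le\epsilon$.

**Remark 1.** The counts above are in exact arithmetic and treat a singular value decomposition as one operation. For $\omega\ge4n$, Step 2 of Procedure S can instead use rational operations only, by column exchanges in the manner of Gu and Eisenstat [9].

Start with an empty set $\mathcal C$ of columns of $N$. Add a column if its squared distance from the span of the selected columns exceeds $1/(n\omega^2)$. Remove a selected column if its squared distance from the span of the other selected columns is below $1/(16n\omega^2)$. Each change multiplies $\det(4n\omega^2N_{\mathcal C}^TN_{\mathcal C})$ by more than 4. Hence there are at most $n\log(1+4n\omega^2\|N\|^2)$ changes.

At the end, the orthogonal projector $\Pi$ onto the selected columns satisfies $\|(I-\Pi)N\|\le1/\omega$, and $\|N_{\mathcal C}^\dagger\|\le4n\omega\le\omega^2$. The least-squares step in the selected coordinates therefore satisfies (7), and (16) remains valid.

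Suppose also that $\mathcal E=\emptyset$ and that the data at $x$ are rational. With $Z=I$, every update of $u$ is an affine map whose coefficients have polynomial bit size, and all comparisons can be made between squares. The procedure then runs on a Turing machine in time polynomial in $\omega$ and the size of the data.

## 5. Examples and limits of the error bound

We report no numerical experiments. Instead we compare (H3) with earlier hypotheses and with the quadratic growth condition

$$\operatorname{dist}(y,S)^2\le K\big(\Phi(y)-\Phi(x_*)\big),\qquad y\in\mathcal M\cap\mathbb B. \tag{23}$$

By (12), Assumptions H imply (23) for a larger $K$. There is a partial converse.

**Proposition 1.** *Suppose (H1), (H2) and (23) hold. Suppose that every inequality with $c_i(x_*)=0$ is satisfied at all points of $S$ in a neighborhood of $x_*$. Then Assumptions H hold for some larger $K$.*

*Proof.* Let $y\in\mathcal M$ be close to $x_*$. Let $\bar y\in S$ be nearest to $y$, with a bounded multiplier $\bar\lambda$, and put $d=y-\bar y$. Locally,

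$$\ell(\cdot,\bar\lambda)=\ell_0+\tfrac12\sum_{i\in\mathcal I:\,c_i(x_*)=0}(c_i)_+^2,$$

where $\ell_0$ has a Lipschitz Hessian. The sum and its gradient vanish at $\bar y$. So $\nabla\ell_0(\bar y)=0$, and

$$\nabla\ell_0(y)^Td=2(\ell_0(y)-\Phi(x_*))+O(\|d\|^3).$$

For an index in the sum, $c_i(\bar y)\le0$ gives $\nabla c_i(y)^Td\ge c_i(y)-O(\|d\|^2)$ and $c_i(y)_+=O(\|d\|)$. Therefore

$$\nabla_x\ell(y,\bar\lambda)^Td\ge2(\Phi(y)-\Phi(x_*))-O(\|d\|^3).$$

Moreover, $\nabla_x\ell(y,\bar\lambda)=O(\|d\|)$ and $A(y)d=O(\|d\|^2)$. By Lemma 1(b), the left side is at most $\chi(y)\|d\|+O(\|d\|^3)$. With (23), this gives $\|d\|\le K\chi(y)$ for $y$ close to $x_*$. ∎

Under (H1), the proposition covers three cases:

- isolated minimizers with quadratic growth, which include the points satisfying the second order condition of [8];
- solutions of (1) at which $\theta+\|(C_{\mathcal I})_+\|$ provides a local error bound;
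- minimizers with quadratic growth at which no inequality is active.

In the second case, the condition on $A$ can be avoided by writing each equation as two inequalities. The next example lies outside all three cases.

**Example 1.** Let $\mathcal E=\emptyset$ and, near $x_*=0\in\mathbb R^2$, let

$$c_1=x_2^2+x_1,\qquad c_2=x_2^2-x_1,\qquad c_3=\big(1-\tfrac12x_1^2-2x_2^4\big)^{1/2}.$$

Then

$$\Phi-\tfrac12=\begin{cases}\frac34x_1^2,&|x_1|\le x_2^2,\\[2pt] \frac14x_1^2+x_2^2|x_1|-\frac12x_2^4,&|x_1|\ge x_2^2.\end{cases}$$

Locally $S=\{x_1=0\}$ and $|\partial\Phi/\partial x_1|\ge\frac12|x_1|$. So Assumptions H hold.

The piece $x_1\ge x_2^2$ has gradient $(\frac12x_1+x_2^2,\ 2x_1x_2-2x_2^3)$, which vanishes only at the origin. At $x=(2t^2,t)$ with $t\downarrow0$, this gradient is $(2t^2,2t^3)$, while $\|x\|\ge t$. Thus the piecewise error bound fails.

For $y=(0,t)\in S$, the first component of $g(x)+g'(x)(y-x)$ equals $t^2=\frac12\|y-x\|$. So $g$ is not $(b)$-regular along $S$ in the sense of [2].

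Finally, let $s$ be any step with $\|s\|=o(t)$ and $g(x)+g'(x)s=o(t^2)$. Then $s_1=-4t^2+o(t^2)$, and hence

$$\operatorname{dist}(x+s,S)=(1+o(1))\operatorname{dist}(x,S).$$

Such an inexact Newton step makes asymptotically no progress. By Theorem 2, Procedure S with a sufficiently large fixed $\omega$ reduces the distance from $2t^2$ to $O(t^4)$.

In Theorem 2, the radius and the convergence constant depend only on $K$. Our last result shows that, unless P = NP, no efficient step has such a uniform guarantee under (23), even if exponential constants are allowed.

**Theorem 4.** *Fix a polynomial $Q$ with coefficients in $\mathbb N$. Consider inputs consisting of a system (1) with $\mathcal E=\emptyset$ and rational polynomials $c_i$ of degree at most two, an integer $K$ written in unary, and a rational point $x$. Put $q=Q(n+m+K)$. Call an input admissible if some $x_*$ with $\|x-x_*\|\le2^{-q}$ satisfies (H1), (H2) and (23).*

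*Suppose a polynomial-time algorithm returns, for every admissible input, a point $x^+$ with*

$$\operatorname{dist}(x^+,S)\le2^q\operatorname{dist}(x,S)^2 .$$

*Then P = NP. If (23) is replaced by (H3), such an algorithm exists for a suitable $Q$.*

*Proof.* The last statement follows from Theorem 2, (9) and Remark 1, with $\omega=K^a(m+2)+4n$. If $\chi(x)=0$, then $x\in S$ by (H3), and we return $x$.

For the first statement, take a 3-SAT formula in $n$ variables, with three distinct variables in each clause. Represent a clause by $b\in\{0,\pm1\}^n$, so that $\varsigma\in\{\pm1\}^n$ satisfies it exactly when $b^T\varsigma\ge-1$. Use the inequality functions

$$2-\tfrac12(\|y\|^2-n\epsilon^2),\qquad\pm2y_j-\epsilon\quad(j=1,\dots,n),\qquad-b^Ty-\epsilon\quad(\text{each clause }b).$$

Let $m$ be their number, and set $K=9m$ and $\epsilon=1/(8nK2^q)$. For $\|y\|\le1$, expansion gives

$$\Phi(y)-\Phi_*=\tfrac18(\|y\|^2-n\epsilon^2)^2+\sum_j\psi(y_j)+\tfrac12\sum_b(-b^Ty-\epsilon)_+^2,$$

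where $\Phi_*=2+\frac12n\epsilon^2$ and

$$\psi(t)=\begin{cases}\frac12\epsilon^2-t^2,&|t|\le\epsilon/2,\\ (|t|-\epsilon)^2,&|t|\ge\epsilon/2.\end{cases}$$

Note that $\psi(t)\ge\frac12(|t|-\epsilon)^2$.

Suppose the formula is satisfiable. The minimizers of $\Phi$ on the unit ball are then the points $\epsilon\varsigma$, where $\varsigma$ is a satisfying assignment. Let $x_*$ be one of them. The ball $\mathbb B$ contains all of them and lies in the unit ball, so (H2) holds. On the unit ball, $\|C_{\mathcal I}\|\le3\sqrt m$, $\|J\|\le2\sqrt m$, and the second derivative is constant with norm 1. So (H1) holds.

To check (23), let $y\in\mathbb B$. Let $\epsilon\varsigma$ be a point of $\{\pm\epsilon\}^n$ nearest to $y$, and put

$$\rho=\|y-\epsilon\varsigma\|,\qquad e=\big(2(\Phi(y)-\Phi_*)\big)^{1/2}.$$

Then $\rho\le e$. If $\varsigma$ satisfies the formula, then $\operatorname{dist}(y,S)\le e$. Otherwise $b^T\varsigma=-3$ for some clause, and the Cauchy–Schwarz inequality gives

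$$2\epsilon\le(-b^Ty-\epsilon)_++\sqrt3\,\rho\le2e .$$

In this case $\operatorname{dist}(y,S)\le\rho+2\sqrt n\,\epsilon\le3\sqrt n\,e$. Since $18n\le K$, (23) follows.

Take $x=\frac\epsilon4(1,\dots,1)$. Then $\|x-x_*\|\le2\sqrt n\,\epsilon\le2^{-q}$, so the input is admissible, and it has polynomial size. The output satisfies

$$\operatorname{dist}(x^+,S)\le2^q\cdot4n\epsilon^2<\epsilon .$$

The signs of $x^+$ therefore form a satisfying assignment. For an arbitrary formula, we run the algorithm up to its time bound and test the signs of its output. This decides 3-SAT in polynomial time. ∎
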